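\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\MSC}{\mathcal{M}_{\text{SC}}}

\begin{document}
\title{Optimal Linear Error Correcting Delivery for Shared Caches with Fewer Files than Users, for a Class of Association Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For coded caching with $\Lambda$ shared caches, the optimal peak rate under uncoded prefetching is known when there are at least as many files as users. We ask what happens when the library is smaller, so that demands must repeat. Let $\cL_1\geq\dots\geq\cL_\Lambda$ be the numbers of users at the caches, and let each cache hold a fraction $t/\Lambda$ of the library, with $t<\Lambda$ an integer. Suppose that the number of files is $\cL_1+\dots+\cL_k$ and that $\sum_{\lambda=k+1}^{\Lambda-t}(1-\cL_\lambda/\cL_k)\geq k-1$. If subfiles may be split into packets, the users outside the $k$ most populated caches then cost nothing: the optimal peak rate under uncoded prefetching is $\sum_{i\leq k}\cL_i\binom{\Lambda-i}{t}/\binom{\Lambda}{t}$. The delivery scheme is built from a tensor product of $t+1$ subspaces. Concatenated with an optimal code, it has the least peak rate of all linear error correcting delivery schemes for the standard prefetching. Without the inequality, the expression is correct within a factor $1+(k-1)/(\Lambda-t)$. We also show that the assumption on the number of files cannot be dropped, and that the inequality cannot be dropped for linear schemes organized by multicast groups.
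\end{abstract}

\section{INTRODUCTION}
In coded caching \cite{MaN}, caches are filled before the demands are known, and a server later satisfies all the demands with one coded broadcast. When every user has a dedicated cache and the prefetching is uncoded, the optimal rate is known for any number of files $N$ and users $K$ \cite{YMA}. For $N<K$ the answer has a simple meaning. One user per file is chosen as a leader, and the transmissions needed by the leaders are enough for everybody.

In the Shared Cache (SC) model of \cite{PUE} there are $\Lambda$ caches, serving $\cL_1\geq\dots\geq\cL_\Lambda$ users. Each cache holds $M=tN/\Lambda$ files. For $N\geq K$, the optimal peak rate under uncoded prefetching is
\begin{equation}
\label{eq:pue}
\sum_{i=1}^{\Lambda-t}\cL_i\binom{\Lambda-i}{t}\Big/\binom{\Lambda}{t}.
\end{equation}
Karat, Dey, Thomas and Rajan \cite{KDTR} proved that, for distinct demands, the generalized independence number $\alpha$ of the induced index coding problem equals its min-rank $\kappa$. This gives an optimal linear error correcting delivery scheme. For repeated demands they serve one user per cache in each round and apply \cite{YMA} within the round. Their bounds on $\alpha$ and $\kappa$ then differ in general.

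This suggests the following question. Suppose that the library is just large enough for the users of the $k$ most populated caches to request distinct files. Can these $k$ \emph{caches} play the role of leaders, so that the sum \eqref{eq:pue} stops at $i=k$ and the worst case values of $\alpha$ and $\kappa$ still agree? Delivery in rounds does not achieve this, because one file may have to appear in several rounds.

Repeated demands have also been studied in the equivalent model of users with multiple requests. Rates within a constant factor of optimal are given in \cite{JTLC,SeT}. Recently \cite{LLKL} obtained the factor $6$, even with demand privacy, by applying \cite{YMA} to virtual users. Exact rates were found in \cite{WeU,WTJC} for $t=1$ with at most four caches and two requests per cache. Small caches with coded prefetching are treated in \cite{XGW}, and the scheme of \cite{KDTR} is adapted to decentralized prefetching in \cite{PeR}. None of these works answers the question above.

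This paper makes the following contributions. Our schemes split each subfile into a sufficiently divisible number of packets.
\begin{itemize}
\item We give a delivery scheme that codes across all the rounds at once (Section~\ref{sec:scheme}).
\item We answer the question positively when $N=\cL_1+\dots+\cL_k$ and
\begin{equation}
\label{eq:sigma}
\sigma\triangleq\sum_{\lambda=k+1}^{\Lambda-t}\Big(1-\frac{\cL_\lambda}{\cL_k}\Big)\geq k-1 .
\end{equation}
For these systems we obtain the optimal peak rate under uncoded prefetching, and an optimal linear error correcting delivery scheme for SC prefetching (Sections~\ref{sec:alpha} and~\ref{sec:peak}). Condition \eqref{eq:sigma} holds if $\cL_{k+1}<\cL_k$ and $t\leq\Lambda-2N$. It also holds if $\cL_{k+1}\leq\cL_k/2$ and $t\leq\Lambda-3k+2$.
\item For the same values of $N$ and any profile, we determine the peak rate within a factor $1+(k-1)/(\Lambda-t)$ (Section~\ref{sec:peak}).
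\item We show that for other values of $N$ the worst case value of $\alpha$ may be unachievable, even by nonlinear schemes. We also give a uniform profile for which no linear scheme organized by multicast groups attains the shortened sum (Section~\ref{sec:limits}).
\end{itemize}

Some of the tools have earlier sources. The converse in Section~\ref{sec:alpha} is the argument of \cite{WTP,YMA,PUE,KDTR}; what is new is the matching scheme. Multilinear algebra has been used for regenerating codes in \cite{DLW}. Choosing tensor factors so that a dimension polynomial has prescribed roots recalls a construction in \cite{EiS}. Combining one solution per receiver with generic coefficients is standard in network coding \cite{KoM}.

We write $[n]=\{1,\dots,n\}$ and let $\F_q$ be the field with $q$ elements. The least length of a linear code over $\F_q$ with dimension $a$ and minimum distance $d$ is $N_q[a,d]$. For real $y$ we put $\binom{y}{j}=y(y-1)\cdots(y-j+1)/j!$ and $\binom{y}{-1}=0$.

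%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Background}
\label{sec:prelim}
This section collects the facts we need from \cite{DSC} and fixes the model.

\subsection{Index Coding Problem}
A source holds messages in $\F_q$. Each receiver wants one message and knows some of the others. The min-rank $\kappa$ is the least length of a linear broadcast from which all receivers can decode. A set $H$ of messages is a \emph{generalized independent set} if every nonempty $H'\subseteq H$ contains a message wanted by a receiver that knows no message of $H'$. The largest size of such a set is $\alpha$, and $\alpha\leq\kappa$.

Let $\mathcal{N}_q(\delta)$ be the least length of a linear broadcast that remains decodable after any $\delta$ symbol errors. It is proved in \cite{DSC} that
\begin{equation}
\label{eq:bds}
N_q[\alpha,2\delta+1]\leq\mathcal{N}_q(\delta)\leq N_q[\kappa,2\delta+1].
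\end{equation}
The upper bound comes from encoding an optimal index code with an optimal error correcting code.

\subsection{Shared Cache Scheme}
A server holds $N$ files $X^1,\dots,X^N$ of equal length. There are $\Lambda$ caches of size $M=tN/\Lambda$ files, where $0\leq t<\Lambda$ is an integer. After the caches are filled, each of the $K$ users is attached to one cache and requests one file. The \emph{association profile} $(\cL_1,\dots,\cL_\Lambda)$ lists the numbers of users at the caches in nonincreasing order. The rate is the length of the broadcast divided by the length of a file. As in \cite{PUE}, the \emph{peak rate} is its maximum over all demands and all associations with the given profile.

The SC prefetching $\MSC$ divides $X^n$ into equal subfiles $X^n_\cT$, one for each $t$-subset $\cT$ of $[\Lambda]$, and places $X^n_\cT$ in the caches of $\cT$. Since it is symmetric, we may assume that cache $\lambda$ serves $\cL_\lambda$ users. For a demand $\bd$, let $D_\lambda$ be the set of files requested at cache $\lambda$, and let $S_n=\{\lambda:n\in D_\lambda\}$. We say that cache $\lambda$ \emph{wants} $X^n_\cT$ if $\lambda\in S_n\setminus\cT$.

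We assume $N\leq K$. Define the integers $k,\rho$ and the real number $x$ by
\begin{gather*}
N=\cL_1+\dots+\cL_{k-1}+\rho,\qquad 1\leq\rho\leq\cL_k,\\
x=k-1+\rho/\cL_k .
\end{gather*}
The case of main interest is $\rho=\cL_k$, that is, $x=k$. We also put
$$\phi(y)=\binom{\Lambda}{t+1}-\binom{\Lambda-y}{t+1}.$$
This function is increasing and concave for $y\leq\Lambda-t$. For integers $0\leq j\leq\Lambda$ we have $\phi(j)=\sum_{i=1}^{j}\binom{\Lambda-i}{t}$.

\subsection{Error Correcting Coded Caching Scheme}
Each subfile consists of $m$ \emph{packets}, which are symbols of $\F_q$. A demand $\bd$ induces an index coding problem whose messages are the packets. We denote its parameters by $\alpha(\MSC,\bd)$ and $\kappa(\MSC,\bd)$. The setting of \cite{KDTR} is $m=1$. We say that a statement holds \emph{for suitable $m$} if, for every $q$, it holds for all multiples $m$ of some positive integer depending on $q$ and the system parameters.

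Following \cite{KTR,KDTR}, the placement is free of errors, and each user may receive up to $\delta$ broadcast packets incorrectly. We write $R^*_{\text{worst}}(\MSC,\delta)$ for the least peak rate of a linear delivery scheme that tolerates these errors.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized Independence Number for the Worst Case Demand}
\label{sec:alpha}
We first find the lower bound that the delivery scheme has to meet. Let
$$A=\sum_{i=1}^{k-1}\cL_i\binom{\Lambda-i}{t}+\rho\binom{\Lambda-k}{t}.$$

\begin{thm}
\label{thm:alpha}
For every $m$, we have $\max_{\bd}\alpha(\MSC,\bd)=mA$. Moreover, every scheme with uncoded prefetching, with linear or nonlinear delivery, has peak rate at least $A/\binom{\Lambda}{t}$.
\end{thm}
\begin{IEEEproof}
Partition $[N]$ into sets $E_1,\dots,E_k$ of sizes $\cL_1,\dots,\cL_{k-1},\rho$, and take a demand with $D_i=E_i$ for $i\leq k$. Let $H$ consist of the packets of all $X^n_\cT$ with $n\in E_i$ and $\cT\cap[i]=\emptyset$, for $i\in[k]$. In a nonempty subset of $H$, choose a packet with the least $i$. Cache $i$ wants it and stores no packet of the subset. Hence $\alpha\geq|H|=mA$.

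Conversely, let $H$ be a generalized independent set for any demand. Choose a cache $\lambda_1$ that wants a packet of $H$ and stores none. Delete from $H$ all packets of the files in $D_{\lambda_1}$, and repeat until nothing is left. This produces distinct caches $\lambda_1,\lambda_2,\dots$. Let $c_i$ count the files requested at $\lambda_i$ and at no earlier $\lambda_j$. A packet deleted in step $i$ is stored in none of $\lambda_1,\dots,\lambda_i$, so $|H|\leq m\sum_ic_i\binom{\Lambda-i}{t}$. The binomial coefficients are nonincreasing in $i$, and $c_1+\dots+c_j\leq\min\{N,\cL_1+\dots+\cL_j\}$. Summation by parts gives $|H|\leq mA$.

Now fix any uncoded prefetching. Choose independent uniformly random permutations $\pi$ of the caches and $\tau$ of the files. Attach $\cL_i$ users to cache $\pi(i)$, and for $i\leq k$ let them request $\tau(E_i)$. Mark a symbol if, for some $i$, it belongs to a file in $\tau(E_i)$ and is stored in none of $\pi(1),\dots,\pi(i)$. Given the unmarked symbols, the broadcast determines the marked ones, by decoding at $\pi(1),\dots,\pi(k)$ in turn. Its length is therefore at least the number of marked symbols.

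A symbol stored in $s$ caches is marked with probability $f(s)/N$, where
$$f(s)=\sum_{i=1}^{k}|E_i|\binom{\Lambda-s}{i}\Big/\binom{\Lambda}{i}.$$
The sequence $f(0),\dots,f(\Lambda)$ is convex and nonincreasing, and the average of $s$ over the library is at most $t$. By Jensen's inequality the peak rate is at least $f(t)=A/\binom{\Lambda}{t}$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Delivery Scheme for Non-distinct Demands}
\label{sec:scheme}
The broadcast will be a tensor with $t+1$ factors. We begin with $t=1$, where it is a matrix.

\subsection{Motivating Example}
\label{subsec:mot}
Let $N=4$, $\Lambda=6$ and $t=1$. Each cache serves two users, and the six caches request the six pairs of files. However the users are ordered, each of the two rounds of \cite{KDTR} contains at least three distinct files, so that scheme sends at least $24$ subfiles. Multicasting each file separately takes $20$. The lower bound is $A=18$.

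Let $\F$ be a large field and let $P=\F^{12}$, with a unit vector $e_u$ for each user $u$. Let $v_n$ be the indicator vector of the three users requesting $X^n$, and let $V$ be the span of $v_1,\dots,v_4$. Choose a $10$-dimensional subspace $P'\supseteq V$ that has no nonzero vector supported on a single cache.

Cut each subfile $X^n_{\{a\}}$ into four pieces. Two are sent along the matrices $e_u\otimes v_n$, where $u$ is a user of cache $a$. The other two are sent along matrices $v_n\otimes w$, where $w\in P'$ is supported on the caches in $S_n\cup\{a\}$. The server adds up all these terms.

Each cache reads only the two rows and two columns of the sum that belong to its users. A piece that it neither stores nor wants does not occur there. These rows and columns carry $12\cdot10-10\cdot8=40$ independent symbols, and the cache wants $40$ pieces. We show below that the vectors $w$ can be chosen so that all six systems of equations are invertible.

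Every term has a factor in $V$. Hence, in bases of $P$ and $P'$ that begin with $v_1,\dots,v_4$, the sum is a $12\times10$ matrix with an $8\times6$ block of zeros. The server sends the other $72$ entries, which amount to exactly $18$ subfiles.

\subsection{General Delivery Phase}
In general each cache is given $r$ coordinates. Coordinates left unused by one cache help the others, which explains the second term of the condition below.

\begin{thm}
\label{thm:scheme}
Let $r$ and $N'$ be positive integers, and consider a demand with $D_\lambda\subseteq[N']$ and $|D_\lambda|\leq r$ for all $\lambda$. Suppose that every set $\cR$ of $\Lambda-t$ caches satisfies
\begin{equation}
\label{eq:H}
\Big|\bigcup_{\lambda\in\cR}D_\lambda\Big|+\sum_{\lambda\in\cR}\big(r-|D_\lambda|\big)\geq N' .
\end{equation}
Then $N'/r\leq\Lambda-t$, and for suitable $m$,
$$\kappa(\MSC,\bd)\leq m\,r\,\phi(N'/r).$$
\end{thm}
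\begin{IEEEproof}
The left side of \eqref{eq:H} is at most $r(\Lambda-t)$, which gives the first claim.

We work over a finite extension $\F$ of $\F_q$. An $\F$-linear scheme is also $\F_q$-linear, with each element of $\F$ regarded as a block of packets. Three times below we choose a point at which finitely many nonzero polynomials are all nonzero. Their number and degrees are bounded in terms of $\Lambda,t,r,N'$, so one sufficiently large $\F$ serves throughout.

\emph{1) One vector for each file.}
Let $P=\F^{r\Lambda}$, with unit vectors $e_{\lambda,\ell}$ for $\lambda\in[\Lambda]$ and $\ell\in[r]$. For $\cB\subseteq[\Lambda]$, let $P_\cB$ be the span of the $e_{\lambda,\ell}$ with $\lambda\in\cB$. At each cache $\lambda$, assign a different coordinate to each file of $D_\lambda$. Call these coordinates \emph{busy} and the other $r-|D_\lambda|$ \emph{free}.

For $n\in[N']$, let $v_n\in P$ have entry $1$ on the coordinates assigned to $n$ and entry $0$ on all other busy coordinates. Its entries on the free coordinates remain to be chosen.

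Fix $\cR$ with $|\cR|=\Lambda-t$. By \eqref{eq:H}, each file not requested in $\cR$ can be given its own free coordinate in $\cR$. Put a $1$ there and set all other free entries to $0$. The restrictions of the $v_n$ to the caches of $\cR$ are then nonzero and have disjoint supports. So some $N'\times N'$ minor of these restrictions is a nonzero polynomial in the free entries. Choose the entries so that this minor is nonzero for every $\cR$. The span $V$ of the $v_n$ then satisfies
\begin{equation}
\label{eq:V}
\dim V=N',\qquad V\cap P_\cB=0\ \text{ whenever }|\cB|\leq t .
\end{equation}

\emph{2) The signal space.}
Let $0\leq i\leq t$. By \eqref{eq:V}, the spaces $P_\cB$ with $|\cB|=i$ all have images of dimension $ri$ in $P/V$. Being a complement of one such image is the nonvanishing of a determinant, so the images have a common complement. Its preimage $P^{(i)}$ in $P$ satisfies
$$V\subseteq P^{(i)},\qquad P=P^{(i)}\oplus P_\cB\ \text{ whenever }|\cB|=i .$$
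For $|\cB|=i$, let $\pi_\cB$ be the projection onto $P^{(i)}$ along $P_\cB$. We record that
\begin{equation}
\label{eq:basis}
\begin{gathered}
\{\pi_\cB e_{a,\ell}:a\notin\cB,\ \ell\in[r]\}\text{ is a basis of }P^{(i)},\\
\pi_\cB e_{a,\ell}\in P_{\cB\cup\{a\}} .
\end{gathered}
\end{equation}
Let $C=P^{(0)}\otimes\dots\otimes P^{(t)}$, and let $U$ be the kernel of the natural surjection from $C$ to $\bigotimes_{i=0}^t(P^{(i)}/V)$. With $b=r^t(t+1)!$,
\begin{align}
\dim U&=\prod_{i=0}^{t}r(\Lambda-i)-\prod_{i=0}^{t}\big(r(\Lambda-i)-N'\big)\notag\\
&=b\,r\,\phi(N'/r).\label{eq:dimU}
\end{align}

\emph{3) Encoding.}
Let each subfile consist of $b$ \emph{pieces}, each an element of $\F$. Label the pieces of $X^n_\cT$ by the following data:
\begin{itemize}
\item a position $j\in\{0,\dots,t\}$;
\item a listing $(a_i)_{i\neq j}$ of the elements of $\cT$ in the other $t$ positions;
\item a number $\ell_i\in[r]$ for each $i\neq j$.
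\end{itemize}
There are $(t+1)\,t!\,r^t=b$ labels, as required.

Let $p$ be such a piece and let $\lambda\in S_n\setminus\cT$ be a cache that wants it. Put $a_j=\lambda$ and $\cB_i=\{a_0,\dots,a_{i-1}\}$. Define $u_\lambda(p)=y_0\otimes\dots\otimes y_t$, where
$$y_j=v_n,\qquad y_i=\pi_{\cB_i}e_{a_i,\ell_i}\quad(i\neq j).$$
This tensor lies in $U$, because $y_i\in P^{(i)}$ for all $i$ and $y_j\in V$. With scalars $\theta_1,\dots,\theta_\Lambda\in\F$ to be fixed later, set
$$g(p)=\sum_{\lambda\in S_n\setminus\cT}\theta_\lambda u_\lambda(p),\qquad Y=\sum_p X_p\,g(p),$$
where $X_p\in\F$ is the value of the piece $p$. The server sends the coordinates of $Y$ in a basis of $U$. By \eqref{eq:dimU}, this has the length of $r\phi(N'/r)$ subfiles.

\emph{4) Removing the interference.}
Fix a cache $\mu$. Let $W^{(i)}$ be the subspace of vectors in $P^{(i)}$ that vanish on the busy coordinates of $\mu$, and let
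$$J_\mu=W^{(0)}\otimes\dots\otimes W^{(t)} .$$
Suppose that $\mu$ neither stores nor wants a piece $p$ of $X^n_\cT$, that is, $\mu\notin\cT\cup S_n$. Consider any of the tensors $u_\lambda(p)$. Its factor $v_n$ vanishes on the busy coordinates of $\mu$. By \eqref{eq:basis}, its other factors lie in $P_{\cT\cup\{\lambda\}}$, so they vanish there too. Hence $g(p)\in J_\mu$.

Cache $\mu$ subtracts from $Y$ the pieces that it stores and reduces the result modulo $J_\mu$. Only wanted pieces remain. It can therefore decode if the vectors $g(p)$ of its wanted pieces are linearly independent modulo $J_\mu$.

\emph{5) Independence of the wanted pieces.}
We first prove this for the tensors $u_\mu(p)$. Let $V_\mu$ be the span of the $v_n$ with $n\in D_\mu$. These vectors restrict to the unit vectors on the busy coordinates of $\mu$, so $P^{(i)}=W^{(i)}\oplus V_\mu$ for every $i$. Expanding the factors from left to right gives $C=J_\mu\oplus C_0\oplus\dots\oplus C_t$, where
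$$C_j=\Big(\bigotimes_{i<j}W^{(i)}\Big)\otimes V_\mu\otimes\Big(\bigotimes_{i>j}P^{(i)}\Big).$$
If a wanted piece $p$ has position $j$, then $u_\mu(p)\in C_j$. Indeed, for $i<j$ the factor $y_i$ is supported on the caches $a_0,\dots,a_i$, none of which is $\mu$. So it suffices to treat one value of $j$.

The wanted pieces with position $j$ correspond to distinct words $(w_0,\dots,w_t)$, where $w_j=n$ and $w_i=(a_i,\ell_i)$ for $i\neq j$. The factor $y_i$ depends only on $w_0,\dots,w_i$. When $w_0,\dots,w_{i-1}$ are fixed, the vectors $y_i$ belonging to the different choices of $w_i$ are linearly independent. This follows from \eqref{eq:V} for $i=j$ and from \eqref{eq:basis} otherwise.

Now take a linear relation among these tensors and group its terms by $w_0$. Since the first factors are independent, each group sums to zero. Within a group, remove the common first factor and group by $w_1$. After $t+1$ such steps every coefficient is seen to be zero.

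Thus the independence required in step 4 holds when $\theta_\mu=1$ and all other $\theta_\lambda$ are $0$. So for each $\mu$, some minor expressing this independence is a nonzero polynomial in $\theta_1,\dots,\theta_\Lambda$. Choose the scalars so that all $\Lambda$ minors are nonzero. Then every cache decodes. Longer subfiles are handled by repeating the scheme.
\end{IEEEproof}

For a uniform profile, Theorem~\ref{thm:scheme} already gives the optimal rate for many individual demands.

\begin{cor}
\label{cor:uniform}
Let every cache serve $L$ users, and let $N=kL$. Suppose that the request sets of some $k$ caches partition the library, and that each file is requested at more than $t$ caches. Then for suitable $m$,
$$\alpha(\MSC,\bd)=\kappa(\MSC,\bd)=mL\sum_{i=1}^k\binom{\Lambda-i}{t}.$$
\end{cor}
\begin{IEEEproof}
Any $\Lambda-t$ caches together request every file, so \eqref{eq:H} holds with $r=L$ and $N'=N$. Hence $\kappa\leq mL\phi(k)$. The first part of the proof of Theorem~\ref{thm:alpha} gives $\alpha\geq mL\phi(k)$.
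\end{IEEEproof}

Suppose that the caches request independent, uniformly random $L$-subsets of the library, with $L$, $k$ and $M<L$ fixed. Then $t/\Lambda<1/k$, so by the law of large numbers the hypotheses of Corollary~\ref{cor:uniform} hold with probability tending to $1$ as $\Lambda$ grows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal Error Correcting Delivery Scheme for the Worst Case Demand}
\label{sec:peak}
We now treat all demands. The files are divided into layers, and the lightly populated caches supply the free coordinates in each layer. Recall the sum $\sigma$ from \eqref{eq:sigma}, and let
$$A^+=\sum_{i=1}^{k-1}\cL_i\binom{\Lambda-i}{t}+\cL_k\big(\phi(x)-\phi(k-1)\big).$$

\begin{thm}
\label{thm:peak}
The following hold for suitable $m$.
\begin{enumerate}
\item[(a)] If $\sigma\geq x-1$, then $\kappa(\MSC,\bd)\leq mA^+$ for every demand, and $A^+\leq A+\rho\binom{\Lambda-k}{t-1}$.
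\item[(b)] If $N=\cL_1+\dots+\cL_k$ and $\sigma\geq k-1$, then
$$\max_\bd\alpha(\MSC,\bd)=\max_\bd\kappa(\MSC,\bd)=mA .$$
\item[(c)] If $N=\cL_1+\dots+\cL_k$, then whatever the value of $\sigma$,
$$mA\leq\max_\bd\kappa(\MSC,\bd)\leq\Big(1+\frac{k-1}{\Lambda-t}\Big)mA .$$
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Fix a demand. List the files of $D_1$ first, then the new files of $D_2$, and so on up to $D_k$, and then all remaining files. Cut the list into consecutive blocks $E_1,\dots,E_k$ of sizes $\cL_1,\dots,\cL_{k-1},\rho$. Then $D_i\subseteq E_1\cup\dots\cup E_i$ for $i\leq k$.

Let $c=(\Lambda-t)\cL_1\cdots\cL_k$. Cut each file into $c$ \emph{strips}, each taking a $1/c$ share of every subfile. A strip is then a smaller file placed according to $\MSC$. Put $\Delta_j=\cL_j-\cL_{j+1}$ for $j<k$, put $\Delta_k=\cL_k$, and let $r_j=c\Delta_j$.

A file of $E_i$ gives $r_j/\cL_i$ strips to layer $j$, for each $j=i,\dots,k$. This uses all its strips, because $\Delta_i+\dots+\Delta_k=\cL_i$. Layer $j$ contains $r_jx_j$ strips, where $x_j=j$ for $j<k$ and $x_k=x$. Layers with $r_j=0$ are empty and are ignored.

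Let $s_\lambda=\max\{0,1-\cL_\lambda/\cL_k\}$ and $h=\min\{\lambda,j\}$. The number of strips of layer $j$ requested at cache $\lambda$ is
\begin{equation}
\label{eq:load}
r_j\sum_{i=1}^{h}\frac{|D_\lambda\cap E_i|}{\cL_i}\leq r_j\frac{\cL_\lambda}{\cL_h}\leq r_j(1-s_\lambda).
\end{equation}
The last inequality uses $\cL_h\geq\cL_\lambda$ and $\cL_h\geq\cL_k$.

(a) We apply Theorem~\ref{thm:scheme} to layer $j$, with $r=r_j$ and $N'=r_jx_j$. Let $|\cR|=\Lambda-t$ and let $\mu$ be the least element of $\cR$. The requests and free coordinates of $\mu$ together contribute $r_j$ to the left side of \eqref{eq:H}. By \eqref{eq:load}, each other $\lambda\in\cR$ has at least $r_js_\lambda$ free coordinates. Since $s_\lambda$ is nondecreasing, the left side of \eqref{eq:H} is at least
$$r_j\Big(1+\sum_{\lambda=2}^{\Lambda-t}s_\lambda\Big)=r_j(1+\sigma)\geq r_jx_j .$$
So the theorem applies. Measured in original subfiles, the layers together require
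$$\frac1c\sum_{j=1}^kr_j\phi(x_j)=\sum_{j=1}^{k-1}\Delta_j\phi(j)+\cL_k\phi(x)=A^+ .$$
There are finitely many demands, so one choice of $m$ serves all of them. Finally $x\leq\Lambda-t$, and the concavity of $\phi$ gives
\begin{align*}
\cL_k\big(\phi(x)-\phi(k-1)\big)&\leq\rho\big(\phi(k-1)-\phi(k-2)\big)\\
&=\rho\binom{\Lambda-k}{t}+\rho\binom{\Lambda-k}{t-1}.
\end{align*}

(b) Here $x=k$, so $A^+=A$. The claim follows from (a), Theorem~\ref{thm:alpha} and $\alpha\leq\kappa$.

(c) Let $\eta=(k-1)/(\Lambda-t)$, and use the integer $r=(1+\eta)r_j$ in layer $j$. By \eqref{eq:load}, every cache now has at least $\eta r_j$ free coordinates. The left side of \eqref{eq:H} is at least $r+(\Lambda-t-1)\eta r_j=kr_j\geq jr_j$. So layer $j$ requires $(1+\eta)\Delta_j\phi(j/(1+\eta))$ subfiles. Since $j/(1+\eta)\leq\min\{j,\Lambda-t\}$, this is at most $(1+\eta)\Delta_j\phi(j)$. Summing over $j$ gives $(1+\eta)A$. The lower bound follows from Theorem~\ref{thm:alpha}.
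\end{IEEEproof}

We can now state the main result.

\begin{thm}
\label{thm:main}
Let $N=\cL_1+\dots+\cL_k$ and assume \eqref{eq:sigma}. For suitable $m$ and every $\delta\geq0$,
$$R^*_{\text{worst}}(\MSC,\delta)=\frac{N_q\big[m\sum_{i=1}^k\cL_i\binom{\Lambda-i}{t},\,2\delta+1\big]}{m\binom{\Lambda}{t}} .$$
For $\delta=0$ this equals $\sum_{i=1}^k\cL_i\binom{\Lambda-i}{t}/\binom{\Lambda}{t}$, and no scheme with uncoded prefetching, linear or not, has a smaller peak rate.
\end{thm}
\begin{IEEEproof}
For every demand, the scheme of Theorem~\ref{thm:peak} sends $mA$ packets. Encoding them with a shortest linear code of distance $2\delta+1$ gives length $N_q[mA,2\delta+1]$. By Theorem~\ref{thm:alpha} some demand has $\alpha=mA$, and for that demand \eqref{eq:bds} rules out any shorter linear scheme. The last statement is the second part of Theorem~\ref{thm:alpha}.
\end{IEEEproof}

If \eqref{eq:sigma} holds for some $t$, it holds for all smaller $t$. At intermediate memory sizes, the proof of Theorem~\ref{thm:alpha} gives the linear interpolation of $f$, which memory sharing attains for long files. So, without errors, the tradeoff under uncoded prefetching is determined on the whole interval $0\leq M\leq tN/\Lambda$.

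\begin{exmp}
Let $\Lambda=N=12$. Three caches serve four users each and nine serve two each, so $K=30$ and $k=3$. Here $\sigma=(9-t)/2$ for $t\leq 9$, and Theorem~\ref{thm:main} covers all $M=t\leq5$. At $M=2$ the optimal peak rate under uncoded prefetching is
$$4(55+45+36)/66=544/66\approx8.24 .$$
Multicasting each file separately has rate $10$, and \eqref{eq:pue} gives $712/66\approx10.79$. With a fixed order of the users, the scheme of \cite{KDTR} also has peak rate $712/66$, since there are demands with no repetition inside any cache or any round. For large $q$, a Reed--Solomon code turns our scheme into an optimal linear $\delta$-error correcting scheme with $544m+2\delta$ packets.
\end{exmp}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Role of the Two Assumptions}
\label{sec:limits}

\subsection{The Number of Files}
When $\rho<\cL_k$, Theorem~\ref{thm:peak}(a) leaves a gap between $A$ and $A^+$. The next theorem shows that $A$ is not always achievable. Its proof is in the spirit of the non-achievability arguments for exact repair in \cite{ZoW}.

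\begin{thm}
\label{thm:five}
Let $N=5$, $\Lambda=14$ and $t=1$, with ten caches serving two users and four serving one. Then $\sigma=x-1=3/2$, $A=61$ and $A^+=61.25$. Under $\MSC$ there is a demand for which every delivery scheme, linear or not, sends at least $61.1$ subfiles.
\end{thm}
\begin{IEEEproof}
Let the first ten caches request the ten pairs of files. Take the subfiles to be independent and uniform, and measure entropy in subfiles. Let $Y$ be the broadcast and $h(\cdot)=H(\cdot\,|Y)$. We denote files by their indices, so that $h(3|12)=H(X^3|X^1,X^2,Y)$.

The cache requesting $\{i,j\}$ stores one subfile of each file. Hence $h(ij|S)\leq5-|S|$ for every set $S$ of files. Write $h(12345)=9-\epsilon$, so that $H(Y)\geq70-(9-\epsilon)=61+\epsilon$. The inequalities below hold under every relabelling of the files.

From $h(34|12)\leq3$ and $h(5|1234)\leq1$ we get $h(12)\geq5-\epsilon$. From $h(45|123)\leq2$ and $h(23|1)\leq4$ we get $h(123)\geq7-\epsilon$ and $h(1)\geq3-\epsilon$. Since $h(12)\leq 5$ and $h(13)\leq5$,
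$$h(3|12)\geq2-\epsilon,\qquad h(3|1)\leq2+\epsilon .$$
Therefore $I(X^3;X^2|X^1,Y)\leq2\epsilon$.

Let $Z=(Z^1,\dots,Z^5)$ be the content of the cache requesting $\{1,2\}$, where $Z^n$ is a subfile of $X^n$. Then $h(Z|12)=h(Z)-h(12)\leq\epsilon$. For $n=3,4,5$ it follows that
$$h(Z^n|1)\leq h(Z^n|12)+I(X^n;X^2|X^1,Y)\leq3\epsilon .$$
Consequently
$$2-\epsilon\leq h(2|13)\leq h(2|1)\leq h(Z|1)\leq1+9\epsilon ,$$
which gives $\epsilon\geq1/10$.
\end{IEEEproof}

\subsection{The Association Profile}
A uniform profile has $\sigma=0$, so \eqref{eq:sigma} fails for $k\geq2$. Suppose that each cache serves $L$ users. Call a linear delivery scheme for $\MSC$ \emph{local}, or organized by multicast groups, if it has the following form. The broadcast determines a vector $Y_\cQ\in\F_q^{Lm}$, linear in the library, for each set $\cQ$ of $t+1$ caches. The users of cache $\lambda$ decode from their cache and the vectors $Y_\cQ$ with $\lambda\in\cQ$.

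The schemes of \cite{PUE,KDTR} are local. So is the scheme of Theorem~\ref{thm:scheme} with $r=L$. To see this, note that the tensors $\bigotimes_i\pi_{\cB_i}e_{a_i,\ell_i}$ with distinct $a_0,\dots,a_t$ form a basis of $C$, by the grouping argument of step 5. Let $Y_\cQ$ collect the coordinates of $Y$ with $\{a_0,\dots,a_t\}=\cQ$. The basis tensors with $\lambda\notin\cQ$ lie in $J_\lambda$, so cache $\lambda$ does not use their coordinates.

\begin{thm}
\label{thm:local}
Let $L=2$, $N=16$, $\Lambda=110$ and $t=101$, so that $k=8$ and $A=2\binom{110}{102}-2$. There is a demand for which every local scheme, for any $q$ and $m$, sends at least $2\binom{110}{102}$ subfiles. This is as many as for $220$ distinct requests.
\end{thm}
\begin{IEEEproof}
Fix a set $I$ of five files. Let $G$ be the graph on the $16$ files whose edges are all pairs not contained in $I$. Identify its $110$ edges with the caches, each cache requesting its two endpoints. Deleting any four or six vertices leaves at least five vertices outside $I$, and hence leaves a graph with a perfect matching.

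In a local scheme, a cache reads $2m\binom{109}{101}$ symbols and wants the same number of packets. So its wanted packets act invertibly on these symbols, and a packet that it neither stores nor wants cannot occur in them. Thus $X^n_\cT$ affects $Y_\cQ$ only if $\cQ\subseteq\cT\cup S_n$.

It suffices to show that the symbols of all the $Y_\cQ$ are linearly independent. Suppose that $\sum_\cQ\psi_\cQ(Y_\cQ)=0$ identically, for linear functionals $\psi_\cQ$. Call a set $\cR$ of edges \emph{null} if $\psi_\cQ=0$ for every $\cQ$ disjoint from $\cR$. We use three rules.
\begin{enumerate}
\item[(i)] Sets of nine edges and supersets of null sets are null.
\item[(ii)] If $|\cR|=7$ and $\cR\cup\{\nu\}$ is null for every $\nu\notin\cR$, then $\cR$ is null.
\item[(iii)] If $\lambda$ shares no vertex with the edges of $\cR$ and $\cR\cup\{\lambda\}$ is null, then $\cR$ is null.
\end{enumerate}
Rules (i) and (ii) hold because every $\cQ$ omits exactly eight edges.

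For (iii), set all subfiles to zero except the $X^n_\cT$ with $n\in D_\lambda$ and $\cT\cap(\cR\cup\{\lambda\})=\emptyset$. Then $Y_\cQ=0$ whenever $\cQ$ meets $\cR$. Since $\cR\cup\{\lambda\}$ is null, the relation involves only the $\cQ$ that contain $\lambda$ and avoid $\cR$. The map from the remaining subfiles to these $Y_\cQ$ is injective, because $\lambda$ decodes. Both sides have dimension $2m\binom{109-|\cR|}{101}$, so the map is onto. Hence these $\psi_\cQ$ vanish as well, proving (iii).

We now apply the rules in three steps. First, any three edges within four vertices form a null set, and so do any four edges within six vertices. Indeed, adding a perfect matching of the other vertices gives nine edges, and we apply (i) and then (iii) repeatedly.

Second, any two adjacent edges form a null set. They contain at most two vertices of $I$. Set aside three other vertices of $I$, and add a perfect matching of the remaining ten vertices. This gives a set $\cR$ of seven edges. The uncovered vertices lie in $I$, so every other edge $\nu$ meets an edge of $\cR$. Then $\cR\cup\{\nu\}$ contains three edges within four vertices or four edges within six. By (i) and (ii), $\cR$ is null, and (iii) removes the matching.

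Third, take a matching of seven edges that covers all but two vertices of $I$. Every other edge is adjacent to one of its edges. So the matching is null by (i) and (ii), and the empty set is null by (iii). Hence every $\psi_\cQ$ is zero.
\end{IEEEproof}

Theorem~\ref{thm:local} concerns local schemes only. We do not know whether other schemes attain $A$ for all demands when $N=\cL_1+\dots+\cL_k$ and \eqref{eq:sigma} fails.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
We asked whether, with fewer files than users, the $k$ most populated caches alone determine the peak rate of a shared cache system under uncoded prefetching. They do when $N=\cL_1+\dots+\cL_k$, condition \eqref{eq:sigma} holds and subfiles may be split. In that case the worst case values of $\alpha$ and $\kappa$ agree, and concatenation gives an optimal linear error correcting delivery scheme. Exactness can fail for other $N$, and it can fail for local schemes without \eqref{eq:sigma}. The exact peak rate for uniform profiles remains open. It is also open how far the number of packets, which in our scheme contains the factor $r^t(t+1)!$, can be reduced.

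\begin{thebibliography}{99}
\bibitem{MaN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{PUE} E.~Parrinello, A.~\"Unsal and P.~Elia, ``Fundamental limits of caching in heterogeneous networks with uncoded prefetching,'' arXiv:1811.06247, 2018.

\bibitem{KDTR} N.~S. Karat, S.~Dey, A.~Thomas and B.~S. Rajan, ``An optimal linear error correcting delivery scheme for coded caching with shared caches,'' in \emph{Proc. IEEE ISIT}, 2019; arXiv:1901.03188.

\bibitem{JTLC} M.~Ji, A.~M. Tulino, J.~Llorca and G.~Caire, ``Caching and coded multicasting: Multiple groupcast index coding,'' arXiv:1402.4572, 2014.

\bibitem{SeT} A.~Sengupta and R.~Tandon, ``Improved approximation of storage-rate tradeoff for caching with multiple demands,'' arXiv:1606.04202, 2016.

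\bibitem{LLKL} Q.~Lu, N.~Liu, W.~Kang and C.~Li, ``Improved characterization of the memory-rate tradeoff for demand-private coded caching with multiple demands,'' arXiv:2604.11492, 2026.

\bibitem{WeU} Y.-P. Wei and S.~Ulukus, ``Coded caching with multiple file requests,'' in \emph{Proc. Allerton Conf.}, 2017.

\bibitem{WTJC} K.~Wan, D.~Tuninetti, M.~Ji and G.~Caire, ``On coded caching with correlated files,'' arXiv:1901.05732, 2019.

\bibitem{XGW} H.~Xu, C.~Gong and X.~Wang, ``Efficient file delivery for coded prefetching in shared cache networks with multiple requests per user,'' arXiv:1803.09408, 2018.

\bibitem{PeR} E.~Peter and B.~S. Rajan, ``Decentralized and online coded caching with shared caches: Fundamental limits with uncoded prefetching,'' arXiv:2101.09572, 2021.

\bibitem{WTP} K.~Wan, D.~Tuninetti and P.~Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE ITW}, 2016.

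\bibitem{DLW} I.~Duursma, X.~Li and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, no.~3, 2021.

\bibitem{EiS} D.~Eisenbud and F.-O. Schreyer, ``Betti numbers of graded modules and cohomology of vector bundles,'' \emph{J. Amer. Math. Soc.}, vol.~22, no.~3, 2009.

\bibitem{KoM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, 2003.

\bibitem{DSC} S.~H. Dau, V.~Skachek and Y.~M. Chee, ``Error correction for index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~3, 2013.

\bibitem{KTR} N.~S. Karat, A.~Thomas and B.~S. Rajan, ``Optimal error correcting delivery scheme for coded caching with symmetric batch prefetching,'' arXiv:1712.08113, 2017.

\bibitem{ZoW} M.~Zorgui and Z.~Wang, ``Centralized multi-node repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.
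\end{thebibliography}

\end{document}
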